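# Facets for multi-period relaxations of big-bucket lot-sizing problems: Covers of several capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study cover inequalities that use several capacities of a big-bucket lot-sizing problem at once. Doostmohammadi and Akartunalı (2018) gave cover and partition inequalities for two periods and zero setup times, with sufficient facet conditions in a single-period relaxation. We derive one family that is valid for any number of periods, allows setup times, and implies all of their cover and partition inequalities. Under nondegeneracy and regularity assumptions that can be checked in polynomial time, we give necessary and sufficient conditions for its basic members to define facets in the original multi-period space. For two periods we dispense with regularity and obtain explicit coefficients, none of which can be increased, for every nondegenerate cover. With zero setup times and the single-period facet conditions, we determine exactly when these strengthened inequalities, and the corresponding two-period partition inequalities, define facets.

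## 1. Introduction

In a big-bucket lot-sizing problem, several items share the capacity of a machine in each period. Inventory links the periods, since demand that is met by early production can no longer be used to fill a later capacity. Inequalities derived from one capacity do not see this interaction, and it is the subject of this paper.

Our starting point is the work of Doostmohammadi and Akartunalı (2018), cited as DA. Their main results are nine families of valid inequalities for a two-period relaxation with zero setup times. Their facet conditions for these families are sufficient ones and concern a further, single-period relaxation. They name setup times and $k$-period subproblems as directions for further work. Our contributions are:

(i) a family of inequalities for any $k$, with setup times, that implies all nine families (Proposition 1);

(ii) necessary and sufficient facet conditions in the original $k$-period space for the covers that we call standard and regular (Proposition 2), and sufficient conditions for their item and period extensions (Proposition 3);

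(iii) for every standard two-period cover, an explicit inequality with maximal coefficients (Proposition 4), together with necessary and sufficient facet conditions when setup times are zero and each period meets the single-period facet conditions of DA (Proposition 5).

### 1.1. Literature review

The basic tools for these problems are the $(\ell,S)$ inequalities of Barany, Van Roy, and Wolsey (1984) and the flow covers of Padberg, Van Roy, and Wolsey (1985). Covers of one capacity with setup times appear in Goemans (1989) and Miller, Nemhauser, and Savelsbergh (2003). Akartunalı, Fragkos, Miller, and Wu (2016) introduced the two-period relaxation and separated over its convex hull numerically. DA announce a companion study of two periods with setup times, which we have not seen.

The idea of using losses of maximum flow as coefficients is due to Wolsey (1989). The resulting submodular inequalities were developed for facility location by Aardal, Pochet, and Wolsey (1995), and for paths, with facet conditions, by Atamtürk, Küçükyavuz, and Tezel (2017). Our covers follow this idea. However, the maximum flow is not submodular in the setups here, and the losses are not always valid coefficients (see Section 4). Van Vyve (2013) also works with a value function that is not submodular, for transportation on a path. Atamtürk, Gómez, and Küçükyavuz (2016) study flow covers on three-partitions with constant capacities. Our two-period coefficients come from lifting, and their validity uses a form of the superadditivity of the flow cover lifting function due to Gu, Nemhauser, and Savelsbergh (1999).

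Section 2 defines the relaxation and recalls the inequalities of DA. Section 3 treats $k$ periods, and Section 4 gives sharper results for two periods. The longer proofs are given in full in the Supplementary material.

## 2. A $k$-period relaxation for big-bucket lot-sizing problem

Let $I$ be the set of items and $A=I\times\{1,\dots,k\}$. We call $e=(i,t)\in A$ an *arc*, with item $i(e)$ and period $t(e)$. Its production and setup variables are $x_e=x^i_t$ and $y_e=y^i_t$, and it is *closed* if $y_e=0$. The variable $s^i$ is the stock of item $i$ at the end of period $k$.

The data are production bounds $M_e>0$, capacities $C_t$, setup times $0\le a_e<C_{t(e)}$, and remaining cumulative demands $D^i_1\ge\dots\ge D^i_k>0$. The set $X^{kPL}$ consists of all $x,s\ge0$ and binary $y$ such that

$$x_e\le M_ey_e\qquad e\in A,\tag{1}$$

$$\sum_{\tau\ge t}x^i_\tau\le D^i_t+s^i\qquad (i,t)\in A,\tag{2}$$

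$$\sum_{i\in I}(x^i_t+a^i_ty^i_t)\le C_t\qquad t=1,\dots,k.\tag{3}$$

For $k=2$ this is the set $X^{2PL}$ of DA, whose other constraints follow from (1) and (2) for binary $y$. The convex hull is a polyhedron, since all choices of $y$ give the same recession cone. It is full-dimensional: from the origin one can raise any $s^i$, or open any arc with zero or small production.

For a vector $v$ we write $v(F)=\sum_{j\in F}v_j$, and $\chi^F$ is the incidence vector of $F$. For $F\subseteq A$, the sets $F^i$, $F_t$ and $F[P]$ contain the arcs of $F$ with item $i$, with period $t$, and with period in $P$, respectively. We write $F+e$ and $F-e$ for adding and deleting an arc, and $b^+=\max\{b,0\}$.

### 2.1. Known inequalities for $X^{2PL}$

Let $k=2$ and $a=0$, and let $t'$ be the period other than $t$. Take disjoint sets $S_t,T'_t\subseteq I$ and put $E_t=(S_t\cup T'_t)\times\{t\}$. For $e=(i,t)\in E_t$, let $p_e=D^i_t$ if $i\in S_t$ and $p_e=M_e$ otherwise. Assume $\xi_t=p(E_t)-C_t\ge0$, and write

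$$\Pi_t=\sum_{e\in E_t}\big(x_e+(p_e-\xi_t)^+(1-y_e)\big).$$

For $\bar p=\max_{e\in E_t}p_e\ge\xi_t$, $K\subseteq I\setminus(S_t\cup T'_t)$ and $L\subseteq S_t$, the *item-and-period-extended partition inequality* is

$$\Pi_t+\sum_{i\in K}\big(x^i_t-(\max\{\bar p,M^i_t\}-\xi_t)y^i_t\big)+\sum_{i\in L}(x^i_{t'}-D^i_{t'}y^i_{t'})\le C_t+s(S_t).\tag{4}$$

Eight of the families of DA are special cases of (4) or are implied by it. The ninth is the *two-period partition inequality*

$$\Pi_1+\Pi_2\le C_1+C_2+s(S_1\cup S_2).\tag{5}$$

Call $e\in E_t$ *big* if $p_e>\xi_t$. The single-period facet conditions of DA for cover and partition inequalities (their Propositions 8 and 10) can be combined as follows.

**(F$_t$)** $\xi_t>0$; $D^i_t<M^i_t$ for all $i\in S_t$; and $E_t$ contains two big arcs or a big arc of an item in $T'_t$.

## 3. Polyhedral analysis of $X^{kPL}$

Fix $S\subseteq I$, the items whose stock will appear in the inequality. Let

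$$U=\Big\{u\in\mathbb R^A:\ 0\le u\le M,\ \sum_{\tau\ge t}u^i_\tau\le D^i_t\ \text{ for all } i\in S \text{ and all } t\Big\},\qquad r(F)=\max_{u\in U}u(F).$$

The set $U$ is a polymatroid, so $r$ is nondecreasing and submodular. It is also additive over items. Let $g$ be any nondecreasing submodular function with $g(\emptyset)=0$ and $g(F)\ge r(F)+a(F)$ for all $F\subseteq A$.

**Definition 1.** Let $H$ be a non-empty set of periods and $E\subseteq A[H]$. For $P\subseteq H$ and $Z\subseteq E$, put

$$\varphi(P,Z)=C(P)-g(E[P]\setminus Z),\qquad \ell(Z)=\max_{P\subseteq H}\varphi(P,Z).\tag{6}$$

- $(H,E,S)$ is a *cover* if $\varphi(P,\emptyset)\le0$ for all $P\subseteq H$.
- A cover is *standard* if $g=r+a$, $\varphi(P,\emptyset)<0$ for all $P\ne\emptyset$, and $a(E_t)<C_t$ for all $t\in H$.
- For $e\in E$, let $\ell_e=\ell(\{e\})$ and $m_e=g(E)-g(E-e)$. The arc $e$ is *critical* if $\ell_e>0$.
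- For critical $e$, let $P_e$ and $Q_e$ be the smallest and largest maximizers of the supermodular function $\varphi(\cdot,\{e\})$. In a cover, both contain $t(e)$.
- A critical arc $e$ is *exposed* if $t(e)\in Q_{e'}$ for a critical arc $e'$ of another period.
- A cover is *regular* if $\ell_e<m_e$ for every exposed arc $e$.

Intuitively, $\ell(Z)$ is the capacity that cannot be filled without building stock once the arcs in $Z$ are closed. The set $P_e$ contains the periods to which the idle capacity caused by closing $e$ can be moved. A cover of one period is always regular.

Let $\rho_e=\min\{\ell_e,m_e\}$ if $e$ is exposed and $\rho_e=\ell_e$ otherwise, and let $\bar\rho=\max_{e\in E}\rho_e$. Let $\mu\ge0$ be the least of the numbers $-\varphi(P,\emptyset)$, for $P\ne\emptyset$, and $m_e-\rho_e$, for $e$ exposed. For $f\notin E$, put

$$\beta_f=\begin{cases}\max\{\bar\rho,\ g(\{f\})-\mu\}&\text{if } t(f)\in H,\\ g(\{f\})&\text{if } t(f)\notin H.\end{cases}$$

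**Proposition 1.** *For every cover and every $W\subseteq A\setminus E$, the following inequality (called **multi-period cover inequality**) is valid for $X^{kPL}$:*

$$\sum_{e\in E\cup W}(x_e+a_ey_e)+\sum_{e\in E}\rho_e(1-y_e)-\sum_{f\in W}\beta_fy_f\le C(H)+s(S).\tag{7}$$

The proof is in Section S.2. The inequalities of DA arise from additive functions $g$.

- For (4), take $H=\{t\}$, $S=S_t$ and $W=(K\times\{t\})\cup(L\times\{t'\})$. Give arc $(i,\tau)$ weight $D^i_\tau$ if $i\in S$ and $M^i_\tau$ otherwise. Then $\rho_e=(p_e-\xi_t)^+$ and $\mu=\xi_t$.
- For (5), take $H=\{1,2\}$, $S=S_1\cup S_2$ and $W=\emptyset$, with weights $p_e$ on $E$ and $M_e$ elsewhere. Then $\ell_e=(p_e-\xi_{t(e)})^+\le m_e$.

An additive $g$ ignores that different periods compete for the same demand, whereas $g=r+a$ accounts for it.

Next, we state our main result. For a critical arc $e$ and $t\in H$, define

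$$J_e=\big\{i\in S:\ r\big((E[P_e]-e)^i\big)<M\big((E[P_e]-e)^i\big)\big\},\qquad \kappa_{e,t}=\ell_e-\max_{P\not\ni t}\varphi(P,\{e\}).$$

Note that $\kappa_{e,t}>0$ exactly when $t\in P_e$.

**Proposition 2.** *Let $(H,E,S)$ be a standard regular cover, so that $\rho_e=\ell_e$ for all $e\in E$, and let $W=\emptyset$. Then (7) defines a facet of $\operatorname{conv}(X^{kPL})$ if and only if both of the following hold:*

*(a) The hypergraph on the disjoint union $H\cup S$ with one edge $P_e\cup J_e$ for each critical arc $e$ is connected.*

*(b) For every $f\in A[H]\setminus E$, some critical arc $e$ satisfies $\kappa_{e,t(f)}>a_f$ and $r(E[Q_e]-e+f)>r(E[Q_e]-e)$.*

The proof is in Section S.3. The coefficients, the assumptions and both conditions can be evaluated in polynomial time. Indeed, $r$ is computed greedily, and the other quantities by submodular minimization (Grötschel, Lovász, & Schrijver, 1981).

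**Corollary 1.** *A facet from Proposition 2 is not implied by any system of inequalities each of which stays valid when some capacity constraint of $H$ is deleted. In particular, if $|H|\ge3$, it is not implied by the convex hulls of all two-period relaxations together.*

This is also proved in Section S.3.

**Example.** Let $k\ge2$, $I=\{0,\dots,2k+1\}$, $a=0$, and $M_e=2$, $C_t=4$ throughout. Let $D^0_t=2$, and $D^i_t=1$ for $i\ge1$. Take $H=\{1,\dots,k\}$, $E=A$ and $S=I\setminus\{0\}$. Then $\varphi(P,\emptyset)=2|P|-2k-1<0$ for $P\neq\emptyset$. The critical arcs are those of item 0, with $\ell_e=1<m_e=2$, $P_e=H$ and $J_e=S$. Hence

$$\sum_{e\in A}x_e+\sum_{t=1}^k(1-y^0_t)\le4k+s(S)$$

defines a facet whose validity needs all $k$ capacities. □

We now turn to the item and period extensions.

**Proposition 3.** *Let $(H,E,S)$ be a standard regular cover. Suppose that (a) holds, that (b) holds for the arcs outside $W$, and that each $f=(i,t)\in W$ satisfies one of the following:*

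*(c) $t\in H$, $i\notin S$, $\bar\rho<M_f+a_f\le\bar\rho+\mu$, and some critical arc $e$ has $a_f\le\kappa_{e,t}=\bar\rho<C_t-a(E_t-e)$.*

*(d) $t\notin H$, $i\in S$, $|E^i|=1$ and $D^i_t<\min\{M_f,C_t-a_f\}$.*

*Then (7) defines a facet of $\operatorname{conv}(X^{kPL})$.*

The proof is in Section S.3. As a special case, we obtain facet conditions for (4) in the original space.

**Corollary 2.** *In the setting of Section 2.1, let $S_t\ne\emptyset$ and let (F$_t$) hold. Suppose that $\bar p-\xi_t<M^i_t\le\bar p$ for $i\in K$, and that $D^i_{t'}<\min\{M^i_{t'},C_{t'}\}$ for $i\in L$. Then (4) defines a facet of $\operatorname{conv}(X^{2PL})$.*

**Proof.** The cover $(\{t\},E_t,S_t)$ is standard and regular, and its critical arcs are the big ones. They have $J_e=S_t\setminus\{i(e)\}$ and $\kappa_{e,t}=p_e-\xi_t$, so (a) and (b) hold. Since $|E_t|\ge2$, we have $\bar\rho=\bar p-\xi_t<C_t$. Thus the arcs given by $K$ satisfy (c), and those given by $L$ satisfy (d). □

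## 4. Strengthened inequalities in the original space of $X^{2PL}$

For two periods, regularity can be removed. Let $k=2$, and consider a standard cover with $H=\{1,2\}$. Setup times are still allowed.

Put $p_e=g(\{e\})$ and $\xi_t=p(E_t)-C_t$. The *overlap* of item $i$ is $\delta_i=p(E^i)-g(E^i)\ge0$, which is zero unless both arcs of $i$ belong to $E$. Let $\Delta(Z)$ be the total overlap of the items that have no arc in $Z$. Since the cover is standard,

$$\xi_1>0,\qquad\xi_2>0,\qquad\lambda:=\xi_1+\xi_2-\Delta(\emptyset)>0.$$

Let $R=\{(i,t)\in E:\delta_i>\xi_t\}$. For $e=(i,t)\in E$, let $R(e)$ be the set of arcs of $R$ in period $t'$ whose item is not $i$, and define

$$\rho^*_e=\min\Big\{\ell_e,\ \min_{\emptyset\ne Y\subseteq R(e)}\big[(|Y|-1)\xi_{t'}+\big(p_e-\xi_t+\Delta(Y+e)\big)^+\big]\Big\}.\tag{8}$$

For each size of $Y$ it is best to take the largest overlaps, so (8) is evaluated by sorting.

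**Proposition 4.** *For every standard cover with $H=\{1,2\}$, the following inequality (called **strengthened two-period partition inequality**) is valid for $X^{2PL}$:*

$$\sum_{e\in E}(x_e+a_ey_e)+\sum_{e\in E}\rho^*_e(1-y_e)\le C_1+C_2+s(S).\tag{9}$$

*Increasing any $\rho^*_e$ makes it invalid. For $e=(i,t)$ we have $\rho^*_e\ge(p_e-\xi_t)^+$, and if $p_e\ge\xi_t$, then*

$$\rho^*_e=p_e-\xi_t+\Big(\sum_{j\ne i}\min\{\delta_j,\xi_{t'}\}-\xi_{t'}\Big)^+.\tag{10}$$

The proof is in Section S.4.

We now return to the setting of Section 2.1, with $E=E_1\cup E_2$ and $S=S_1\cup S_2$. We assume:

**(G)** Setup times are zero, (F$_1$) and (F$_2$) hold, $T'_1\cup T'_2$ is disjoint from $S$, and $\sum_{i\in S_1\cap S_2}D^i_2<\xi_1+\xi_2$.

Under (G), the two definitions of $p_e$ agree. Moreover, $\delta_i=D^i_2$ for $i\in S_1\cap S_2$, all other overlaps are zero, and the cover is standard. Thus (9) dominates (5).

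Call an arc $f=(i,t)\notin E$ *blocked* if $i\in S_{t'}$ and $D^i_{t'}=D^i_1$. In this case the other arc of item $i$ can use up its whole demand.

**Proposition 5.** *Under (G), inequality (9) defines a facet of $\operatorname{conv}(X^{2PL})$ if and only if $S_1\cap S_2\ne\emptyset$ and every blocked arc $(i,t)$ satisfies one of the following:*

*(α) Some big arc $e\in E_t$ has $\Delta(\{e\})<\xi_{t'}$.*

*(β) $\Delta(\emptyset)>\xi_t$ and $D^i_1>\lambda$.*

*Under (G), inequality (5) defines a facet if and only if these conditions hold and $\rho^*_e=(p_e-\xi_{t(e)})^+$ for all $e\in E$.*

The proof is in Section S.5.

**Example.** Let $I=\{1,2,3\}$ and $a=0$. Items 1 and 2 have $(D_1,D_2)=(7,3)$ and $M=10$. Item 3 has $D_1=D_2=M=8$. Take $S_1=S_2=\{1,2\}$ and $T'_1=T'_2=\{3\}$. The table lists the coefficients of $1-y_e$ for the three items in period 1, followed by those in period 2.

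| $(C_1,C_2)$ | $(\xi_1,\xi_2)$ | Inequality (5) | Inequality (9) | Losses $\ell_e$ |
|---|---|---|---|---|
| (18, 10) | (4, 4) | 3, 3, 4; 0, 0, 4 | 3, 3, **6**; 0, 0, **6** | 3, 3, 6; 0, 0, 6 |
| (17, 12) | (5, 2) | 2, 2, 3; 1, 1, 6 | 2, 2, **5**; 1, 1, **7** | 3, 3, 7; 1, 1, 7 |

In both rows, (9) defines a facet and (5) does not.

The first cover is regular, although the maximum flow is not submodular. Closing $(3,2)$ alone loses 6, but once $(1,1)$ and $(2,1)$ are closed it raises the loss only from 10 to 14.

In the second row the losses are not valid coefficients. The point with $x^1_1=x^2_1=7$, $x^3_2=8$, $s=0$ and all other arcs closed would give $31\le29$. Hence $\rho_e$ cannot be replaced by $\ell_e$ in Proposition 1. □

## 5. Conclusions

The cover and partition inequalities of DA correspond to additive bounds in a family that extends to any number of periods and to setup times. Exact bounds can give larger coefficients, and they lead to facet characterizations in the original space: for standard regular covers in general, and under (G) without regularity.

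We have not characterized the facets arising from irregular covers of three or more periods, nor the facets among inequalities (5) that violate (G). The separation of the new inequalities and their computational value also remain to be studied.

## Supplementary material

### S.1. Preliminaries

We use four standard facts on polymatroids (Edmonds, 1970; Fujishige, 2005).

- **(P1)** A polytope defined by nonnegativity and by nonnegative upper bounds on the sums over the sets of a laminar family is a polymatroid.
- **(P2)** Summing the coordinates within each class of a partition maps a polymatroid onto a polymatroid. The rank of a set of classes is the rank of their union.
- **(P3)** Intersecting a polymatroid of rank $r'$ with $\{v\le c\}$, where $c\ge0$, gives a polymatroid of rank $N\mapsto\min_{P\subseteq N}\{r'(P)+c(N\setminus P)\}$.
- **(P4)** For every chain of sets, some point of a polymatroid attains the rank of all sets of the chain.

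**Decomposing a feasible point.** Let $(x,y,s)\in X^{kPL}$. For each $i\in S$, remove $\min\{s^i,x(A^i)\}$ units from the production of $i$, latest periods first. Call the resulting vector $u$. By (2), $u\in U$. Moreover $u\le x$, we have $(x-u)(A^i)\le s^i$ for $i\in S$, and $u=x$ on the other items.

Put $w_e=u_e+a_ey_e$ and $\sigma_t=C_t-w(E_t)$ for $t\in H$. Then $w(F)\le g(F)$ for all $F$. Hence, for every $P\subseteq H$ and every set $Z\subseteq E$ of closed arcs,

$$\sigma(P)\ge\varphi(P,Z),\qquad \sigma_t\ge(x-u)(E_t)+\sum_{f\in A_t\setminus E}(x_f+a_fy_f)\ge0.\tag{11}$$

**Uncrossing.** Let $Y\subseteq E[P]$ and $Y'\subseteq E[P']$. Submodularity of $g$, applied to $E[P]\setminus Y$ and $E[P']\setminus Y'$, gives

$$\varphi(P,Y)+\varphi(P',Y')\le\varphi(P\cap P',Y\cup Y')+\varphi(P\cup P',Y''),\tag{12}$$

where $Y''=(Y\setminus E[P'])\cup(Y'\setminus E[P])\cup(Y\cap Y')$. Submodularity also gives

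$$\varphi(P,Y+e)\ge\varphi(P,Y)+m_e\qquad\text{for } e\in E[P]\setminus Y.\tag{13}$$

### S.2. Validity

**Lemma 1.** *Let $Z$ be a set of critical arcs of a cover. Let $\nu\ge0$ and $\omega_e\le\ell_e$ for $e\in Z$. Suppose that $\varphi(P,\emptyset)\le-\nu$ for all $P\ne\emptyset$, and that $\omega_e+\nu\le m_e$ for all exposed $e\in Z$. Then there are disjoint sets $B_1,\dots,B_q\subseteq H$ such that the sets $Z[B_j]$ are non-empty and partition $Z$, and*

$$\varphi(B_j,Z)\ge\omega(Z[B_j])+\nu\,(|Z[B_j]|-1).$$

*Moreover, $B_j=Q_e$ whenever $Z[B_j]=\{e\}$, and $\ell(Z)\ge\omega(Z)$.*

**Proof.** Call a period $t$ *active* if $Z_t\ne\emptyset$.

*One period.* Let $t$ be active, and intersect the sets $Q_e$, $e\in Z_t$, one at a time using (12). All of them contain $t$, so $Y''=\emptyset$ at each step and the last term of (12) is at most $-\nu$. Therefore

$$\ell(Z_t)\ge\sum_{e\in Z_t}\ell_e+\nu(|Z_t|-1)>0.\tag{14}$$

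Let $Q(t)$ be the largest maximizer of $\varphi(\cdot,Z_t)$. It contains $t$. For $e\in Z_t$, apply (12) to $(Q(t),Z_t)$ and $(Q_e,\{e\})$:

$$\ell(Z_t)+\ell_e\le\varphi(Q(t)\cap Q_e,Z_t)+\varphi(Q(t)\cup Q_e,\{e\}).$$

So $Q(t)\cup Q_e$ is a maximizer for $e$, and $Q(t)\subseteq Q_e$.

*Nesting.* Let $t,\tau$ be active, with $t\in Q(\tau)$ and $\tau\notin Q(t)$. Then (12) gives

$$\ell(Z_t)+\ell(Z_\tau)\le\varphi(Q(t)\cap Q(\tau),Z_t)+\varphi(Q(t)\cup Q(\tau),Z_\tau).$$

So the union is a maximizer for $Z_\tau$, and $Q(t)\subsetneq Q(\tau)$.

*Selection.* Scan the active periods in order of nonincreasing $|Q(t)|$. Select $t$ unless it lies in $Q(\tau)$ for a previously selected $\tau$. The selected sets $Q(t)$ cover all active periods. By the nesting property and the scanning order, each selected period lies in its own selected set only.

Let $B_1,\dots,B_q$ be the vertex sets of the connected components of the hypergraph of selected sets. Fix one such set $B$, and order its selected sets so that each meets the union of the earlier ones. Unite them one at a time using (12). At each step $P\cap P'$ is non-empty and contains no selected period. Hence the first term on the right of (12) is at most $-\nu$, and $Y''=Y\cup Y'$. Let $Z^0$ consist of the arcs of $Z[B]$ in selected periods. With (14), we obtain

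$$\varphi(B,Z^0)\ge\omega(Z^0)+\nu(|Z^0|-1).$$

Every $e\in Z[B]\setminus Z^0$ has $t(e)\in Q(\tau)\subseteq Q_{e'}$ for some selected $\tau\ne t(e)$ and $e'\in Z_\tau$. So $e$ is exposed, and by (13) closing it adds at least $\omega_e+\nu$. This proves the inequality for $B$.

If $Z[B]=\{e\}$, then $B=Q(t(e))=Q_e$. Finally, subadditivity of $g$ gives $\ell(Z)\ge\sum_j\varphi(B_j,Z)\ge\omega(Z)$. □

**Proof of Proposition 1.** Decompose a feasible point as in Section S.1, and let $Z$ be the set of its closed arcs in $E$ with $\rho_e>0$. It suffices to prove

$$\rho(Z)\le\sigma(H)+\sum_{f\in W}(\beta_fy_f-w_f).$$

Apply Lemma 1 with $\omega=\rho$ and $\nu=\mu$, and split the right-hand side by periods. Periods outside $H$ contribute nonnegatively, since $w_f\le g(\{f\})y_f$. Every period of $H$ contributes nonnegatively by (11).

It remains to show that each $B=B_j$ contributes at least $\rho(Z[B])$. Let $n$ be the number of open arcs in $W[B]$.

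- If $n\ge|Z[B]|$, use $\sigma(B)\ge w(W[B])$. The contribution is at least $n\bar\rho\ge\rho(Z[B])$.
- If $n<|Z[B]|$, use $w_f-\beta_f\le\mu$. The contribution is at least $\varphi(B,Z)-n\mu\ge\rho(Z[B])$. □

### S.3. Facets for $k$ periods

Throughout this section the cover is standard. For $Z\subseteq E$, let $V_Z$ be the set of $u\in U$ that are supported on $E\setminus Z$ and satisfy

$$\sigma_t:=C_t-a(E_t\setminus Z)-u(E_t)\ge0\qquad(t\in H).$$

Each $u\in V_Z$ gives a point of $X^{kPL}$: take $x=u$, $y=\chi^{E\setminus Z}$, $s^i=0$ for $i\in S$, and $s^i=M(A^i)$ otherwise. Call $u$ *optimal* if $\sigma(H)=\ell(Z)$. The optimal vectors form a convex set. We say that $u$ *has room at* $f$ if $u+\varepsilon\chi^{\{f\}}\in U$ for some $\varepsilon>0$.

**Lemma 2.**

*(i) Optimal vectors exist. For $N\subseteq H$, the minimum of $\sigma(N)$ over them is $\max_{P\subseteq N}\varphi(P,Z)$, and the minima along a chain of sets are attained simultaneously. In particular, for $Z=\{e\}$ with $e$ critical, the maximum of $\sigma_t$ is $\kappa_{e,t}$.*

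*(ii) If $e$ is critical and $\sum_t\pi_t\sigma_t$ is constant over the optimal vectors of $V_{\{e\}}$, then $\pi$ is constant on $P_e$.*

*(iii) If $e$ and $f$ are as in (b), then some optimal vector of $V_{\{e\}}$ has $\sigma_{t(f)}>a_f$ and has room at $f$.*

**Proof.** (i) Put $c_t=C_t-a(E_t\setminus Z)>0$. By (P1)–(P3), the vectors $c-\sigma$ arising from $V_Z$ form a polymatroid with rank function $N\mapsto c(N)-\max_{P\subseteq N}\varphi(P,Z)$. Apply (P4) to the chain with $H$ appended.

(ii) Let $N_1\subset\dots\subset N_q$ be the non-empty proper upper level sets of $\pi$. Up to a constant, $\sum_t\pi_t\sigma_t$ is a positive combination of the $\sigma(N_j)$. By (i), one optimal vector minimizes all $\sigma(N_j)$. Applying (i) to the complements, another maximizes them all. Hence every $\sigma(N_j)$ and every $\sigma(H\setminus N_j)$ is constant.

One of the sets $N_j$ and $H\setminus N_j$ omits $t(e)$, and by (i) its constant value is zero. This set cannot meet $P_e$, because $\kappa_{e,t}>0$ on $P_e$. So no level set separates $P_e$.

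(iii) For small $\varepsilon>0$, the set $U_\varepsilon=\{u\ge0:u+\varepsilon\chi^{\{f\}}\in U\}$ is a polymatroid by (P1). Its rank $r_\varepsilon$ tends to $r$ as $\varepsilon\to0$.

Let $P$ maximize $\varphi(\cdot,\{e\})$, and put $F=E[P]-e$. Since $P\subseteq Q_e$, submodularity gives $r(F+f)>r(F)$. By (P4) for $F\subset F+f$, we have $r_\varepsilon(F)=r(F)$ for small $\varepsilon$. The sets that are not maximizers stay below the maximum for small $\varepsilon$. Thus replacing $U$ by $U_\varepsilon$ leaves $\ell_e$ unchanged, and the argument of (i) gives an optimal vector with room at $f$.

Take a convex combination of this vector, with small positive weight, and an optimal vector with $\sigma_{t(f)}=\kappa_{e,t(f)}$. □

**Proof of sufficiency in Proposition 2, and of Proposition 3.** Suppose that all tight points of (7) satisfy a linear equation. Any such equation can be written as

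$$\sum_{e\in A}\alpha_e(x_e+a_ey_e)+\sum_{e\in E}b_e(1-y_e)-\sum_{f\notin E}b_fy_f-\sum_{i\in I}\gamma_is^i=\alpha_0.\tag{15}$$

We show that (15) is a multiple of (7).

*Step 1: all arcs of $E$ open.* Let $c_t=C_t-a(E_t)>0$. Since the cover is standard, there is $\theta>1$ with $\theta c(P)\le r(E[P])$ for all $P$. For small $\varepsilon>0$, (P2) gives $u'\in U$ supported on $E$ with $u'(E_t)=\theta(c_t-\varepsilon|E_t|)$ for $t\in H$. Put $u^0=u'/\theta+\varepsilon\chi^E$. This vector is optimal in $V_\emptyset$, is positive on $E$, and satisfies all upper bounds of $U$ strictly. Its point is tight.

The following changes keep it feasible and tight.

- Moving a small amount between two arcs of $E_t$ shows that $\alpha_e=\pi_{t(e)}$ on $E$, for some $\pi\in\mathbb R^H$.
- Raising $s^i$ shows that $\gamma_i=0$ for $i\notin S$. Hence $\alpha_0=\sum_t\pi_tC_t$.
- Opening an arc $f\notin W$ with $t(f)\notin H$, with zero or small production, shows that $\alpha_f=b_f=0$.

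Call $Z$ *tight* if $\ell(Z)$ equals the sum of the coefficients of $1-y_e$ over $Z$. Every optimal vector of a tight set gives a tight point, and therefore

$$b(Z)=\sum_{t\in H}\pi_t\sigma_t.\tag{16}$$

*Step 2: one arc closed.* Every singleton is tight, since $\rho_e=\ell_e$. Let $e$ be critical. By (16) and Lemma 2(ii), $\pi$ is constant on $P_e$. By averaging, choose an optimal $u\in V_{\{e\}}$ with $\sigma_t>0$ for all $t\in P_e$. If $i\in J_e$, some arc $e'\in(E[P_e]-e)^i$ has $u_{e'}<M_{e'}$. Raising $x_{e'}$ and $s^i$ by the same small amount gives $\gamma_i=\pi_{t(e')}$.

By (a), all $\pi_t$ and all $\gamma_i$ with $i\in S$ have a common value $\bar\pi$. Then (16) gives $b_e=\bar\pi\ell_e$ for all $e\in E$.

*Step 3: arcs $f\in A[H]\setminus(E\cup W)$.* At the point given by Lemma 2(iii), open $f$ with zero or small production. This gives $\alpha_f=b_f=0$.

*Step 4: arcs $f=(i,t)\in W$.* In case (c), $\beta_f=\bar\rho$. Take an optimal $u\in V_{\{e\}}$ with $\sigma_t=\bar\rho$, and open $f$ with $x_f=\bar\rho-a_f<M_f$. The point stays tight, so $b_f=\alpha_f\beta_f$. Since $u(E_t)=C_t-a(E_t-e)-\bar\rho>0$, a small amount can be moved from $E_t$ to $f$. Hence $\alpha_f=\bar\pi$.

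In case (d), $\beta_f=D^i_t+a_f$. Let $E^i=\{e\}$ and take an optimal $u\in V_{\{e\}}$, so that item $i$ is not produced. Opening $f$ with $x_f=D^i_t$ gives $b_f=\alpha_f\beta_f$. Raising $x_f$ and $s^i$ together then gives $\alpha_f=\bar\pi$.

Thus (15) is $\bar\pi$ times (7). □

**Proof of necessity in Proposition 2.** Decompose any tight point as in Section S.1, and let $Z$ be its set of closed critical arcs. The slack of (7) is the sum of the nonnegative numbers $s(S)-(x-u)(E)$ and $\sigma(H)-\rho(Z)$, so both vanish. In particular,

$$(x-u)(E^i)=s^i\quad(i\in S),\qquad x_f=u_f\quad(f\notin E).$$

Since the cover is standard and regular, $\mu>0$. Lemma 1 and (11) then force every $Z[B_j]$ to be a singleton. So the sets $Q_e$, $e\in Z$, are disjoint, $\sigma(Q_e)=\ell_e$, and $\sigma$ vanishes outside them.

For $e\in Z$ and $P\subseteq H$, supermodularity and the optimality of $Q_e$ give

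$$\sigma(P\cap Q_e)\ge\varphi(P\cap Q_e,\{e\})\ge\varphi(P,\{e\}).$$

Hence $\sigma_t\le\kappa_{e,t}$ for $t\in Q_e$. It follows that $\sigma$ vanishes outside the sets $P_e$, $e\in Z$, and that $\sigma(P_e)=\sigma(Q_e)=\ell_e$. By (6), these equalities imply

$$u(E[P]-e)=r(E[P]-e)\qquad\text{for } P\in\{P_e,Q_e\},\tag{17}$$

and therefore the same equality holds for each item separately.

Suppose that $x_f>0$ for some $f\in A[H]\setminus E$. By (11), $\sigma_{t(f)}>a_f$, so $\kappa_{e,t(f)}>a_f$ for some $e\in Z$. By (17) and $u_f>0$, we have $r(E[Q_e]-e+f)>r(E[Q_e]-e)$. Thus, if (b) fails for $f$, the face lies in $\{x_f=0\}$ and is not a facet.

Next, suppose that $x_{e'}>u_{e'}$ for some $e'=(i,t)\in E$. Then $i\in S$ and $\sigma_t>0$, so $t\in P_e$ for some $e\in Z$. Here $e'\ne e$ and $u_{e'}<M_{e'}$, so (17) gives $i\in J_e$. Thus $i$ and $t$ lie in a common edge.

If (a) fails, let $H'\cup S'$ be one component. The previous paragraph gives $(x-u)(E[H'])=s(S')$, and we also have $\sigma(H')=\rho(Z[H'])$. Hence every tight point satisfies

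$$\sum_{e\in E[H']}\big(x_e+a_ey_e+\rho_e(1-y_e)\big)=C(H')+s(S').$$

Each $E_t$, $t\in H$, is non-empty. So this equation is non-trivial and omits a variable of (7), and the face is not a facet. □

**Proof of Corollary 1.** For $t\in H$, let $X_t$ be $X^{kPL}$ without the capacity constraint of period $t$. Slightly raising an arc of $E_t$ at the point of $u^0$ gives a point of $X_t$ that violates (7). Suppose that (7) were valid for the full-dimensional polyhedron $\bigcap_{t\in H}\operatorname{conv}(X_t)$. It would then define a facet of this polyhedron, and so would occur in the description of some $\operatorname{conv}(X_t)$. This is a contradiction. □

### S.4. Proof of Proposition 4

For two periods, $m_e=p_e-\delta_{i(e)}\ge0$ and

$$\varphi(\{t\},Z)=p(Z_t)-\xi_t,\qquad\varphi(H,Z)=p(Z)-\xi_1-\xi_2+\Delta(Z).$$

Hence $\ell_e=\max\{0,\ p_e-\xi_{t(e)},\ m_e-\lambda\}$. Moreover, if $p(Z_{t'})\ge\xi_{t'}$, then

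$$\ell(Z)=p(Z_{t'})-\xi_{t'}+\big(p(Z_t)-\xi_t+\Delta(Z)\big)^+.\tag{18}$$

Since $\lambda>0$, an arc $e\in R_t$ has $\Delta(\{e\})<\xi_{t'}$. Consequently $R(e)=\emptyset$ and $\rho^*_e=\ell_e=p_e-\xi_t>0$. An arc $e\notin R$ has $\rho^*_e\le\ell_e\le m_e$.

*Validity.* By Section S.1, it suffices to prove $\ell(Z)\ge\rho^*(Z)$ for every set $Z$ of arcs with $\rho^*_e>0$.

If $Z\cap R=\emptyset$, apply Lemma 1 with $\omega=\rho^*$ and $\nu=0$.

If $Z\cap R$ meets both periods, it consists of the two arcs of one item, because $R(e)=\emptyset$ for $e\in R$. Then $\varphi(H,Z\cap R)\ge\rho^*(Z\cap R)$, and (13) accounts for the other arcs.

Otherwise, say $Y=Z\cap R$ is a non-empty subset of $E_2$; the argument for $E_1$ is the same. By (18), deleting an arc $e\in Z_2\setminus Y$ from $Z$ lowers $\ell(Z)$ by at least $m_e\ge\rho^*_e$. We may therefore assume $Z_2=Y$. Put $N=Z_1$. If $N=\emptyset$, the claim follows from (18), so let $N\ne\emptyset$.

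Let $Y'$ be the set of arcs of $Y$ whose item has no arc in $N$, and let $n=|Y'|$. By (18),

$$\Lambda:=\ell(Z)-\rho^*(Y)=(|Y|-1)\xi_2+\Big(m(N)-\lambda+\xi_2-\sum_{e\in Y'}\delta_{i(e)}\Big)^+.$$

We must show that $\rho^*(N)\le\Lambda$.

Suppose $n=0$. For one arc $e\in N$ use $\rho^*_e\le\ell_e\le p_e-\xi_1+\Delta(\{e\})=m_e-\lambda+\xi_2$, and for the others use $\rho^*\le m$. The sum is at most $\Lambda$.

Suppose $n\ge1$. Let $\Gamma(j)$ be the sum of the $j$ largest of the positive numbers $\delta_{i(e)}-\xi_2$, $e\in Y'$. Then $\Gamma(j)\ge j\,\Gamma(n)/n$, and

$$\Lambda\ge\max\{(n-1)\xi_2,\ m(N)-\lambda-\Gamma(n)\}.$$

For $e\in N$ we have $Y'\subseteq R(e)$, so (8) gives

$$\rho^*_e\le\max\{(j-1)\xi_2,\ m_e-\lambda-\Gamma(j)\}\qquad(j=1,\dots,n).$$

Take $j_e=\min\{n,\lceil\rho^*_e/\xi_2\rceil\}$. Then $\rho^*_e>(j_e-1)\xi_2$, and hence

$$\rho^*_e\le m_e-\lambda-j_e\Gamma(n)/n.$$

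If $\rho^*(N)\le(n-1)\xi_2$, we are done. Otherwise $\sum_{e\in N}j_e\ge n$, and summing gives $\rho^*(N)\le m(N)-\lambda-\Gamma(n)\le\Lambda$.

*Maximality.* Let $Y_e$ attain the minimum in (8), with $Y_e=\emptyset$ if $\rho^*_e=\ell_e$. By (18), $\ell(Y_e+e)=\rho^*(Y_e+e)$. Lemma 2(i) then gives a tight point of (9) with $y_e=0$, so $\rho^*_e$ cannot be increased.

*The formula.* Every term in (8) is at least $(p_e-\xi_t)^+$. Let $p_e\ge\xi_t$. Then $\ell_e=p_e-\xi_t+(\Delta(\{e\})-\xi_{t'})^+$, which is (10) if $R(e)=\emptyset$. Otherwise the inner minimum in (8) is attained at $Y=R(e)$. Its value is (10), and this is at most $\ell_e$. □

### S.5. Proof of Proposition 5

*Sufficiency.* Let (15) hold at all tight points of (9). Step 1 of Section S.3 applies unchanged, including (16).

Let $e\in E_t$ be big. An optimal vector of the tight set $Y_e+e$ has $\sigma_t\ge p_e-\xi_t>0$, and $e$ is its only closed arc in $E_t$. For $i\in S_t$, condition (F$_t$) lets us choose such an $e$ with $i(e)\ne i$. Since $u^i_t\le D^i_t<M^i_t$, we can raise $x^i_t$ and $s^i$ together, so $\gamma_i=\pi_t$. An item of $S_1\cap S_2$ now gives $\pi_1=\pi_2=\bar\pi$. Applying (16), first to the singletons of $R$ and then to the sets $Y_e+e$, gives $b_e=\bar\pi\rho^*_e$ on $E$.

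It remains to show that $\alpha_f=b_f=0$ for $f=(i,t)\notin E$. As in Step 3, it is enough to find an optimal vector of a tight set that has $\sigma_t>0$ and room at $f$.

- If $f$ is not blocked, every vector of $U$ supported on $E$ has room at $f$. Use $Y_e+e$ for a big arc $e\in E_t$.
- If $f$ is blocked and $e$ satisfies (α), then $R(e)=\emptyset$, so $\{e\}$ is tight. Moreover $P_e=Q_e=\{t\}$, and $E_t$ has no arc of item $i$. Lemma 2(iii) applies.
- If $f$ is blocked and (α) fails, then $R_t=\emptyset$, since every arc of $R_t$ satisfies (α). So $\{f'\}$ is tight for $f'=(i,t')$. By (β), $p_{f'}-\lambda>(p_{f'}-\xi_{t'})^+$, so $f'$ is critical and $P_{f'}=Q_{f'}=H$. The set $E-f'$ has no arc of item $i$, and Lemma 2(iii) applies again.

*Necessity.* If $S_1\cap S_2=\emptyset$, all overlaps vanish. Then (9) is the sum of the two non-proportional valid inequalities $\Pi_t\le C_t+s(S_t)$, and it does not define a facet.

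Suppose that (9) defines a facet. Let $f=(i,t)$ be blocked, and put $f'=(i,t')$. Some tight point has $x_f>0$. Decompose it as in Section S.1, and let $Z$ be its set of closed arcs in $E$ with $\rho^*_e>0$. As in Section S.3, $\sigma(H)=\rho^*(Z)$ and $u_f=x_f$. Hence $\sigma_t>0$, $Z\ne\emptyset$ and $u_{f'}<D^i_1=p_{f'}$.

If $Z=\{f'\}$, then

$$\ell_{f'}\ge\sigma(H)>\sigma_{t'}\ge(p_{f'}-\xi_{t'})^+.$$

So $\ell_{f'}=p_{f'}-\lambda>(p_{f'}-\xi_{t'})^+$, which is (β).

Otherwise $Z'=Z-f'$ is non-empty. We claim that $\varphi(P,Z')<\rho^*(Z')$ whenever $t'\in P$.

- If $f'\notin Z$, then $u_{f'}<p_{f'}$ gives $\varphi(P,Z)<\sigma(P)\le\rho^*(Z)$.
- If $f'\in Z$, then $\varphi(P,Z')=\varphi(P,Z)-p_{f'}\le\rho^*(Z)-p_{f'}<\rho^*(Z')$, because $\rho^*_{f'}\le\ell_{f'}<p_{f'}$.

Since $\ell(Z')\ge\rho^*(Z')>0$ by Section S.4, we conclude that

$$\varphi(\{t\},Z')\ge\rho^*(Z')>\varphi(H,Z').$$

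Thus $Z'_t\ne\emptyset$ and $p(Z'_{t'})<\xi_{t'}$, so $Z'_{t'}$ has no arc of $R$. If $Z'_t$ has an arc of $R$, that arc satisfies (α). Otherwise $\rho^*\le m$ on $Z'$. For any $e\in Z'_t$, (13) then gives

$$\varphi(H,\{e\})\le\varphi(H,Z')-m(Z'-e)<\rho^*_e\le\ell_e.$$

Therefore $\ell_e=p_e-\xi_t>\max\{0,\varphi(H,\{e\})\}$, which is (α).

*Inequality (5).* If $\rho^*_e=(p_e-\xi_{t(e)})^+$ for all $e$, then (5) and (9) coincide. If $\rho^*_e$ is larger for some $e$, the validity of (9) forces $y_e=1$ at every tight point of (5), so (5) does not define a facet. □
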